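\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\trsp}[1]{#1^\mathsf{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Pos}{\textsf{Pos}}
\newcommand{\one}{\mathbf 1}

\title{Generic Positivity of P-finite Sequences is coNP-hard at Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ibrahim and Salvy gave positivity certificates for generic solutions of linear recurrences with polynomial coefficients and a unique simple dominant eigenvalue. Checking them can take exponential time. We show that positivity in this class is coNP-hard already at order~3, with coefficients of degree~1 and initial conditions far from the non-generic ones. With degree~2, the characteristic polynomial can even be fixed. Thus, unless $\mathrm{NP}=\mathrm{coNP}$, no kind of certificate is always short and checkable in polynomial time. When positive inputs are promised to have a margin of positivity given in binary, order~3 is the exact threshold: the problem is solvable in polynomial time up to order~2 and is coNP-complete for every fixed larger order.
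\end{abstract}
\maketitle

\section{Introduction}
The \emph{P-finite} sequences studied in this work are given by rational initial values $u_0,\dots,u_{d-1}$ and a recurrence
\begin{equation}\label{rec}
p_d(n)u_{n+d}=p_{d-1}(n)u_{n+d-1}+\dots+p_0(n)u_n,\qquad n\in\mathbb N,
\end{equation}
with $p_i\in\mathbb Q[n]$. The \emph{order} of the recurrence is~$d$ and its \emph{degree} is $\max_i\deg p_i$. As is customary, the sequence is called \emph{positive} when $u_n\ge0$ for all~$n$.

Ibrahim and Salvy~\cite{IS24} decide positivity when the recurrence has a unique simple dominant eigenvalue and the initial conditions are \emph{generic}, that is, outside of a certain hyperplane. Their certificate describes a cone that traps the sequence from an index~$N$ on. The terms before~$N$ are inspected one by one. This takes time exponential in the bit size of~$N$, and they report an example of order~4 where their implementation finds $N=2420861$. They leave open how $N$ depends on the input, and in particular on the distance from the initial conditions to the hyperplane.

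One may hope that a better cone, or another kind of proof, removes this cost, at least when the order is small, the dominant eigenvalue is well separated and the initial conditions are far from the hyperplane. We show that this is impossible unless $\mathrm{NP}=\mathrm{coNP}$. For instance, consider
\begin{equation}\label{eq:hard}
u_{n+3}=u_n+q_n(u_{n+2}-u_{n+1})+\gamma(u_{n+2}+u_{n+1}-2u_n),\qquad q_n=q_0+\frac{\mu n}{1+\zeta n}.
\end{equation}
For suitable small rational numbers $q_0,\mu,\zeta,\gamma$, the sequence $u_n$ is close to a constant minus a damped oscillation whose frequency drifts slowly. It becomes negative exactly when an early crest of this oscillation falls very near an integer. Deciding whether that happens is NP-hard.

\medskip
\paragraph{\bf Previous works}
Automatic proofs of positivity by induction go back to Gerhold and Kauers~\cite{GK05}. Kauers and Pillwein~\cite{KP10} obtained termination results at orders~2 and~3, and Kenison \emph{et al.}~\cite{K21} reduced order~2 to the detection of minimal solutions. After~\cite{IS24}, the cones were simplified in~\cite{IS24b} and adapted to several dominant eigenvalues in~\cite{I25}. Other inductive criteria are due to Li~\cite{L26} and, at order~3, to Hagihara~\cite{H26}. All these methods end with the inspection of an initial segment of the sequence.

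As for lower bounds, the NP-hardness of Skolem's problem~\cite{BP02} implies that positivity is coNP-hard for constant coefficients, see~\cite{OW14a}. Ouaknine and Worrell strengthened this to hardness for the universal theory of the reals~\cite{OW14b}. In these reductions the order grows with the instance. At fixed order, an exponentially long segment is not in itself an obstacle: with constant coefficients, it can be searched for zeros in randomized polynomial time~\cite{BOW25}.

\medskip
\paragraph{\bf Contributions}
Our main result is that generic positivity is coNP-hard at order~3 and degree~1. At degree~2 it stays hard for a fixed characteristic polynomial, such as $(X-1)(X-\frac1{10})(X-\frac1{100})$. In that case all the instances we construct share one cone, and checking a certificate of Ibrahim and Salvy is itself coNP-hard. The source of hardness is the theorem of Manders and Adleman on quadratic congruences~\cite{MA78}.

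Our positive instances remain positive under perturbations whose size has polynomially many bits. For inputs with such a margin we prove matching upper bounds: the problem is in coNP at every fixed order, and in~P at order~2. The analytic tools are quantitative forms of classical ones, namely the WKB approximation for recurrences~\cite{CC96}, the splitting of systems into blocks~\cite{W65} and Sturm's comparison argument.

Section~\ref{sec:background} fixes the definitions and Section~\ref{sec:results} states the results. The lower bound is proved in Section~\ref{sec:hard} and the upper bounds in Section~\ref{sec:algo}.

\section{Background}\label{sec:background}
\subsection{Sizes and norms}
Numbers are written in binary and polynomials as lists of all their coefficients. The order~$d$ is always fixed. We write $\poly$ for a polynomial in the size of the input, which may depend on~$d$. The norm $\|\cdot\|$ is the maximum norm on vectors and the induced norm on matrices. The smallest coordinate of a real vector~$X$ is $\min X$, and $X>0$ means $\min X>0$. Finally, $\one=\trsp{(1,\dots,1)}$, $S$ is the shift $u_n\mapsto u_{n+1}$ and $\Delta=S-1$.

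\subsection{Dominant eigenvalue and genericity}
With $U_n=\trsp{(u_n,\dots,u_{n+d-1})}$, the recurrence~\eqref{rec} reads $U_{n+1}=A(n)U_n$ for a companion matrix~$A(n)$. We set
\[\Phi(n,j)=A(n-1)\dotsm A(j),\qquad\text{so that}\qquad U_n=\Phi(n,j)U_j.\]

\begin{definition}
The recurrence~\eqref{rec} is \emph{admissible} if $p_0p_d$ has no zero in~$\mathbb N$, if $\deg p_d=\deg p_0\ge\deg p_i$ for all~$i$, and if $A_\infty=\lim A(n)$ has a simple eigenvalue $\lambda>0$ that exceeds the moduli of all the others. Its \emph{characteristic polynomial} is that of~$A_\infty$.
\end{definition}
These recurrences satisfy the hypotheses of~\cite[Cor.~1]{IS24}. An eigenvector for~$\lambda$ is $\mathbf e=\trsp{(1,\lambda,\dots,\lambda^{d-1})}$.

\begin{theorem}[Friedland~\cite{F06}]\label{thm:F}
For an admissible recurrence, there are signs $s_n=\pm1$ and a nonzero $W\in\mathbb R^d$ such that $s_n\Phi(n,0)/\|\Phi(n,0)\|\to\mathbf e\trsp W$.
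\end{theorem}
The vector $U_0$ is \emph{generic} when it is not in the hyperplane~$W^\perp$.

\subsection{Margin}
\begin{definition}
The \emph{margin} of a nonzero solution is the infimum, over $0\le j\le n$, of
\[\rho(j,n)=\frac{\min U_n}{\|\Phi(n,j)\|\,\|U_j\|}.\]
\end{definition}
If the margin is at least $\delta>0$, then an error of norm $\delta\|U_j\|$ on any one vector~$U_j$ creates no negative term. The second part of the next lemma shows that the margin is a quantitative form of strict positivity and genericity. The proof is the contracted cone argument of~\cite{IS24,IS24b}, with the constants tracked.

\begin{lemma}\label{lem:cone}
Consider an admissible recurrence.
\begin{enumerate}
\item Given a rational $\delta\in(0,1)$, one can compute in polynomial time positive integers $K_0,J$ with the following property. For every $K\ge K_0$ and every nonzero solution, $\rho(K,K+J)\ge\delta/2$ implies $U_n>0$ for all $n\ge K+J$.
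\item The margin is positive if and only if $U_0$ is generic and $u_n>0$ for all~$n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Distinct moduli of roots of a rational polynomial differ by at least $2^{-\poly}$~\cite{GS96}. So there is $g\in[2^{-\poly},1/8]$ such that the eigenvalues other than~$\lambda$ have modulus at most $(1-8g)\lambda$. Let $\ell$ be the row vector with $\ell A_\infty=\lambda\ell$ and $\ell\mathbf e=1$, and let $\Pi=I-\mathbf e\ell$. Cauchy's formula for the resolvent, on the circle of radius $(1-6g)\lambda$, gives $\|A_\infty^k\Pi\|\le2^{\poly}((1-6g)\lambda)^k$. Put
\[\nu(X)=\frac2{\min\mathbf e}\sum_{k\ge0}\frac{\|A_\infty^k\Pi X\|}{((1-4g)\lambda)^k},\qquad |X|=\max(|\ell X|,\nu(X)).\]
The norms $|\cdot|$ and $\|\cdot\|$ agree within a factor $\kappa\le2^{\poly}$. Since $X=(\ell X)\mathbf e+\Pi X$, the nonzero vectors of the cone $\mathcal C=\{X:\ell X\ge\nu(X)\}$ satisfy $X>0$.

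For $n$ at least some $K_0\le2^{\poly}$, we have $|(A(n)-A_\infty)X|\le g\lambda|X|$, and therefore
\[\nu(A(n)X)\le(1-3g)\lambda|X|\ \text{ for all }X,\qquad \ell A(n)X\ge(1-g)\lambda|X|\ \text{ for }X\in\mathcal C.\]
Thus $A(n)\mathcal C\subset\mathcal C$ and $\|\Phi(K+J,K)\|\ge\kappa^{-2}((1-g)\lambda)^J$. Suppose that $U_{K+J}\notin\pm\mathcal C$. Then none of $U_K,\dots,U_{K+J}$ is in $\pm\mathcal C$, so $|U_{n+1}|=\nu(U_{n+1})\le(1-3g)\lambda|U_n|$ in this range. Hence $\rho(K,K+J)\le\kappa^4(1-2g)^J$, which is less than $\delta/2$ for $J\ge g^{-1}\ln(2\kappa^4/\delta)$. For such~$J$, the hypothesis forces $U_{K+J}\in\pm\mathcal C$, and the sign is~$+$ as $U_{K+J}>0$.

(2) A positive margin bounds $\|U_n\|/\|\Phi(n,0)\|$ from below, so $U_0$ is generic by Theorem~\ref{thm:F}. Conversely, if $U_0$ is generic and all $u_n>0$, the direction of~$U_n$ tends to that of~$\mathbf e$, which is interior to~$\mathcal C$. So there are $c>0$ and $n_0\ge K_0$ such that, for $j\ge n_0$, the ball of radius $c\|U_j\|$ around~$U_j$ lies in~$\mathcal C$. Its image by $\Phi(n,j)$ lies in~$\mathcal C$ as well, whence
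$c\|\Phi(n,j)\|\|U_j\|\le\|U_n\|\le c^{-1}\min U_n$.
For $j<n_0\le n$, use $\rho(j,n)\ge\rho(j,n_0)\rho(n_0,n)$. Only finitely many pairs remain.
\end{proof}

\section{The cost of positivity certificates}\label{sec:results}
Here is the lower bound.

\begin{theorem}\label{thm:hard}
Fix a monic cubic $\chi\in\mathbb Q[X]$ with one root equal to~$1$ and two roots in $0<|X|<1$. Positivity is coNP-hard, under polynomial-time many-one reductions, for each of the following classes of admissible recurrences:
\begin{itemize}
\item[(a)] order~$3$ and degree~$1$;
\item[(b)] order~$3$, degree~$2$ and characteristic polynomial~$\chi$.
\end{itemize}
In all the instances produced by the reduction, the angle between $U_0$ and the hyperplane~$W^\perp$ exceeds~$\pi/4$. The reduction also outputs a rational $\delta>0$ such that the sequence either has a negative term or has margin at least~$\delta$.
\end{theorem}

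\subsection{Consequences for certificates}
By a \emph{certificate system} we mean any polynomial-time algorithm that reads a recurrence, initial conditions and an additional word, and accepts only if the sequence is positive.

The certificates of~\cite{IS24} are tuples $(T,r,N,m)$, where $T$ is an invertible rational matrix with $v=T\mathbf e>0$ and $r>1$. They describe the cone
\[C_r=T^{-1}\{x\in\mathbb R_{>0}^d: x_iv_j\le rx_jv_i\text{ for all }i,j\}.\]
The tuple is \emph{valid} if $C_r\subset\mathbb R_{>0}^d$, if $U_N,\dots,U_{N+m-1}\in C_r$, if $\Phi(n+m,n)C_r\subset C_r$ for $n\ge N$, and if $\min U_n\ge0$ for $n<N$.

\begin{corollary}\label{cor:cert}
\leavevmode
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{coNP}$, no certificate system has certificates of polynomial size for all the positive instances of Theorem~\ref{thm:hard}, in either class.
\item In class~(b), there are $T,r,m$ depending only on~$\chi$ such that it is coNP-hard to decide, given the recurrence, $U_0$ and~$N$, whether $(T,r,N,m)$ is valid.
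\end{enumerate}
\end{corollary}

\subsection{The exact complexity}
Let $\Pos_d$ be the following promise problem. The input is an admissible recurrence of order~$d$, a nonzero $U_0\in\mathbb Q^d$ and a rational $\delta\in(0,1)$. The answer must be \emph{yes} if the margin is at least~$\delta$, and \emph{no} if some term is negative. The degree is not bounded and, being written in binary, $\delta$ may be exponentially small.

\begin{theorem}\label{thm:class}
The problem $\Pos_d$ is solvable in polynomial time for $d\le2$. It is coNP-complete for every fixed $d\ge3$.
\end{theorem}

\section{Drifting rotations}\label{sec:hard}
\subsection{From a congruence to a phase}
\begin{theorem}[Manders and Adleman~\cite{MA78}]
It is NP-complete to decide, given $a,b,H\in\mathbb N$, whether $y^2\equiv a\pmod b$ for some integer $y$ with $0\le y\le H$.
\end{theorem}
We call such a $y$ a \emph{small root}. After reducing $a$ modulo~$b$, capping $H$ at $b-1$ and discarding trivial cases, we have $0<a<b$ and $1\le H<b$.

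Let $M$ be the least power of~$4$ with $M\ge b^C$, for a large constant~$C$. \emph{In this section, the constant implied by $O(\cdot)$ is at most a fixed power of~$b$.} Its exponent may depend on~$\chi$ and on the order, but not on~$C$. Thus $O(M^{-1/2})$ is smaller than any prescribed power of~$1/b$ once $C$ is large enough. Write $\langle t\rangle$ for the distance from $t$ to~$\mathbb Z$, and let
\[f(n)=\frac{(M-1)n}{3M}-\frac{(n/M)^2-a}{bM},\qquad n_1=M\Bigl(H+\frac34\Bigr)<bM.\]

\begin{lemma}\label{lem:phase}
If $y$ is a small root, then $\langle f(n)\rangle=O(M^{-2})$ for some $n\in\mathbb N$ with $n=My+O(1)$. If there is no small root, then $\langle f(n)\rangle\ge1/(2bM)$ for all integers $0\le n\le n_1$.
\end{lemma}
\begin{proof}
As $M\equiv1\pmod3$, every integer $n$ can be written $n=My-3x$ with integers $x,y$, where $x$ is free in one class modulo~$M$. Then $(M-1)n/(3M)\equiv x/M\pmod1$, so
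\begin{equation}\label{eq:shear}
Mf(n)\equiv x-\frac{(n/M)^2-a}b\pmod M,\qquad \frac nM=y-\frac{3x}M.
\end{equation}
If $y$ is a small root, then $y\ge1$. With $x=(y^2-a)/b=O(1)$, we get $n\ge0$, and the right-hand side of the congruence is $O(1/M)$.

Conversely, let $0\le n\le n_1$ and $\langle f(n)\rangle<1/(2bM)$. Choose $x$ in its class so that the right-hand side has absolute value less than $1/(2b)$. Then $x=O(1)$, and the integer $y=n/M+O(1/M)$ lies in $[0,H]$. The integer $bx-y^2+a$ has absolute value at most $1/2+O(1/M)$. It is therefore~$0$, and $y$ is a small root.
\end{proof}

\begin{example}
Take $a=2$ and $b=7$. The root $y=3$ gives $x=1$ and $n=3M-3$, where $\langle f(n)\rangle=(18-9/M)/(7M^2)$. There is no root $y\le2$, so $\langle f(n)\rangle\ge1/(14M)$ for $0\le n\le11M/4$.
\end{example}

\subsection{The recurrence}
The phase $2\pi f$ advances by
\[\vartheta_n=2\pi\bigl(f(n+2)-f(n+1)\bigr)=\vartheta_0-\frac{4\pi n}{bM^3},\qquad \vartheta_0=\frac{2\pi}3+O(1/M).\]
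Let $q_0$ and $\mu$ be rational numbers of $O(\log M)$ bits (with an absolute constant here), within $M^{-6}$ of $1+2\cos\vartheta_0$ and of $8\pi\sin\vartheta_0/(bM^3)$ respectively. Set
\[\zeta=M^{-5/2},\qquad\gamma=(bM)^{-3},\]
and define $q_n$ as in~\eqref{eq:hard}. For all $n\ge-1$,
\begin{equation}\label{eq:q}
q_n=O(M^{-1/2}),\qquad\Delta q_n=O(M^{-3}),\qquad\Delta^2q_n=O(M^{-11/2}).
\end{equation}
For $n\le bM$ we have $\mu\zeta n^2=O(M^{-7/2})$ and $(\vartheta_n-\vartheta_0)^2=O(M^{-4})$. Taylor's formula thus gives
\begin{equation}\label{eq:match}
q_n=1+2\cos\vartheta_n+O(M^{-7/2}),\qquad-1\le n\le bM.
\end{equation}
The recurrence~\eqref{eq:hard} is $\chi_n(S)u_n=0$, where
\begin{align*}
\chi_n(X)&=X^3-1-q_n(X^2-X)-\gamma(X^2+X-2)\\
&=(X-1)\bigl(X^2+(1-q_n-\gamma)X+1-2\gamma\bigr).
\end{align*}
We treat both classes together with the recurrence
\begin{equation}\label{eq:both}
\bigl(\chi_n(S)+\xi n\,\chi(S)\bigr)u_n=0,
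\end{equation}
where $\xi=0$ in case~(a) and $\xi=(1-2\gamma)/\bigl(|\chi(0)|(M^{10}+\frac12)\bigr)$ in case~(b). After multiplication by $1+\zeta n$, it has degree~1 or~2 respectively, with
\[p_3=(1+\zeta n)(1+\xi n),\qquad p_0=(1+\zeta n)(1-2\gamma-\xi n\chi(0)).\]
Neither polynomial vanishes on~$\mathbb N$. Put $t_n=\xi n/(1+\xi n)$ and $\chi=(X-1)Q$. The characteristic polynomial of~$A(n)$ is $(X-1)Q_n$, with
\[Q_n=(1-t_n)\bigl(X^2+(1-q_n-\gamma)X+1-2\gamma\bigr)+t_nQ.\]
The real monic quadratics with both roots in the open unit disc form an open triangle~$\mathcal T$. It contains~$Q$. It also contains the quadratic in parentheses, whose roots are non-real of modulus $\sqrt{1-2\gamma}$, and its limit. Hence $Q_n$ and $\lim Q_n$ lie in~$\mathcal T$. So~\eqref{eq:both} is admissible with $\lambda=1$, and its characteristic polynomial is~$\chi$ in case~(b). Constant sequences are solutions.

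\begin{lemma}\label{lem:bounded}
For the recurrence~\eqref{eq:both}, $\|\Phi(n,j)\|=O(1)$ uniformly in $0\le j\le n$.
\end{lemma}
\begin{proof}
Fix a compact convex neighbourhood of $X^2+X+1$ made of quadratics with non-real roots. There is a constant $t_*\in(0,1)$ such that $Q_n$ is in it as long as $t_n\le t_*$. Since $t_n$ is monotone, it is enough to bound products within each of the ranges $t_n\le t_*$ and $t_n>t_*$.

In the first range, $A(n)=V_nD_nV_n^{-1}$ with $D_n$ diagonal of norm~1 and $V_n$ a Vandermonde matrix. The matrices $V_n^{\pm1}$ are bounded and $V_n$ is a Lipschitz function of~$Q_n$. So $\|V_{n+1}^{-1}V_n\|\le1+c\|Q_{n+1}-Q_n\|$ for a constant~$c$. As $q_n$ and $t_n$ are monotone and bounded by~1, the total variation of $(Q_n)$ is at most an absolute constant. This bounds the products.

In the second range, $Q_n$ belongs to the compact subset $(1-t_*)\overline{\mathcal T}+t_*Q$ of~$\mathcal T$. There is a constant~$k$ such that the $k$th power of the companion matrix of any polynomial in this set has norm at most~$1/4$. Since $Q_{n+1}-Q_n=O(M^{-3})$, the product of the companion matrices of $k$ consecutive $Q_n$ has norm at most~$1/2$. Every solution satisfies $Q_n(S)\Delta u_n=0$, whence $\sum_{n\ge j}|\Delta u_n|=O(\|U_j\|)$.
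\end{proof}

\subsection{An approximate solution}
The two cases of Lemma~\ref{lem:phase} differ by about $M^{-2}$ in the value of $\cos2\pi f(n)$. In general, a drift of the frequency changes the amplitude of an oscillation, and here that effect would be large enough to hide the difference. We chose a frequency near $2\pi/3$ because the effect vanishes there to first order.

Define $\theta_n\in(0,\pi)$ by $1+2\cos\theta_n=q_n$ for $n\ge-1$, and then
\[\phi_0=2\pi f(0),\qquad\phi_{n+2}=\phi_{n+1}+\theta_n,\qquad z_n=e^{-\gamma n+i\phi_n}.\]
The sequence $\theta_n-2\pi/3$ satisfies the same bounds~\eqref{eq:q} as~$q_n$. By~\eqref{eq:match}, $\theta_n=\vartheta_n+O(M^{-7/2})$ for $n\le bM$, and summation gives
\begin{equation}\label{eq:phi}
\phi_n=2\pi f(n)+O(M^{-5/2}),\qquad0\le n\le bM.
\end{equation}

\begin{lemma}\label{lem:wkb}
The solution $(z_n^*)$ of~\eqref{eq:both} with initial values $z_0,z_1,z_2$ satisfies
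\[z_n^*=z_n+O(M^{-4})+O(M^{-1/2})(1-e^{-\gamma n}),\qquad n\in\mathbb N.\]
\end{lemma}
\begin{proof}
Let $w_n=e^{i\phi_n}$. Fix $n\ge0$ and put $\psi=(\phi_{n+1}+\phi_{n+2})/2$ and $\tau=\Delta\theta_n=O(M^{-3})$. Then
\[\phi_{n+3}=\psi+\tau+\tfrac32\theta_n,\qquad\phi_n=\psi+\tau-\tfrac32\theta_n+O(M^{-11/2}).\]
From $\sin(3\theta_n/2)=q_n\sin(\theta_n/2)$ we obtain
\begin{align*}
w_{n+3}-w_n-q_n(w_{n+2}-w_{n+1})&=2ie^{i\psi}\sin(\theta_n/2)\,q_n(e^{i\tau}-1)+O(M^{-11/2})\\
&=O(M^{-7/2}).
\end{align*}
The small factor $q_n$ is the gain announced above. Since $\gamma q_n$ and $\gamma^2$ are $O(M^{-7/2})$, expanding the damping factors gives
\[e^{\gamma n}\chi_n(S)z_n=-\gamma(3w_{n+3}+w_{n+2}+w_{n+1}-2w_n)+O(M^{-7/2}).\]
With $\omega=e^{2\pi i/3}$, we have $w_{n+k}=\omega^kw_n+O(M^{-1/2})$ for $k\le3$, and $3+\omega^2+\omega-2=0$. So the right-hand side is $O(M^{-7/2})$, and
\[\bigl((1-t_n)\chi_n(S)+t_n\chi(S)\bigr)z_n=O(M^{-7/2}+\xi n)\,e^{-\gamma n}.\]
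By variation of constants and Lemma~\ref{lem:bounded}, $z_n^*-z_n$ is $O(1)$ times the sum of these bounds over the indices below~$n$. Finally, $\sum_{k<n}e^{-\gamma k}=O(M^3)(1-e^{-\gamma n})$ and $\xi\sum_kke^{-\gamma k}=O(M^{-4})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Let $c=1-\gamma M(H+\frac12)$, so that $0<1-c\le(bM)^{-2}$. For $k=0,1,2$, take for $u_k$ a rational approximation of $c-\operatorname{Re}z_k$ within~$M^{-4}$. The whole instance is computed in time polynomial in $\log b$. By Lemmas~\ref{lem:bounded} and~\ref{lem:wkb},
\begin{equation}\label{eq:u}
u_n=c-e^{-\gamma n}\cos\phi_n+O(M^{-4})+O(M^{-1/2})(1-e^{-\gamma n}).
\end{equation}
For $n\le bM$ we have $\gamma n=O(M^{-2})$, and~\eqref{eq:phi} turns this into
\begin{equation}\label{eq:u2}
u_n=c-e^{-\gamma n}\cos2\pi f(n)+O(M^{-5/2}).
\end{equation}

\emph{If there is a small root}, Lemma~\ref{lem:phase} gives $n\le MH+O(1)$ with $\cos2\pi f(n)=1+O(M^{-4})$. Then
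\[u_n\le c-1+\gamma n+O(M^{-5/2})\le-\frac1{2b^3M^2}+O(M^{-5/2})<0.\]

\emph{If there is no small root}, let first $n\le n_1$. Lemma~\ref{lem:phase} and the inequality $1-\cos2\pi t\ge8\langle t\rangle^2$ give $e^{-\gamma n}\cos2\pi f(n)\le1-2(bM)^{-2}$. So $u_n\ge(bM)^{-2}-O(M^{-5/2})$ by~\eqref{eq:u2}. For $n\ge n_1$, we have
\[1-e^{-\gamma n}\ge\gamma n_1(1-O(M^{-2}))\ge\gamma M,\qquad 1-c\le\Bigl(1-\frac1{4b}\Bigr)\gamma n_1.\]
Hence $1-c\le(1-\frac1{5b})(1-e^{-\gamma n})$, and~\eqref{eq:u} yields
\[u_n\ge\Bigl(\frac1{5b}-O(M^{-1/2})\Bigr)(1-e^{-\gamma n})-O(M^{-4})\ge\frac1{6b^4M^2}.\]
Thus $u_n\ge M^{-3}$ for all~$n$. By Lemma~\ref{lem:bounded}, the margin is at least $\delta=M^{-4}$.

\emph{Genericity.} The matrices $\Phi(n,0)$ are bounded and fix~$\one$. By Theorem~\ref{thm:F}, we can therefore scale $W$ so that $\trsp W\one=1$ and $\Phi(n,0)\to\one\trsp W$. Then $W=O(1)$, and
\[\trsp W\trsp{(z_0,z_1,z_2)}=\lim z_n^*=O(M^{-1/2}).\]
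Now $W$ is real and $(z_0,z_1,z_2)=(1,\omega,\omega^2)+O(M^{-1/2})$. It follows that
\[W=\tfrac13\one+O(M^{-1/2}),\qquad U_0=\trsp{(0,\tfrac32,\tfrac32)}+O(M^{-1/2}).\]
The sine of the angle between $U_0$ and $W^\perp$ is $\sqrt{2/3}+O(M^{-1/2})>\sin(\pi/4)$.\qed

\subsection{Proof of Corollary~\ref{cor:cert}}
A certificate system as in~(1) would put the absence of a small root in~NP.

For~(2), the limit $A_\infty$ depends only on~$\chi$. By~\cite[\S5]{IS24}, there are $T$, $m$ and a rational $r>1$ such that $TA_\infty^mT^{-1}$ has positive entries, $T\one>0$ and $C_r\subset\mathbb R_{>0}^3$. Birkhoff's contraction theorem shows that $A_\infty^m$ maps $C_r$ into its interior~\cite[\S4]{IS24}. As $C_r$ has a compact base, so does every matrix close enough to~$A_\infty^m$. The vector~$\one$ is interior to~$C_r$.

Take $N=M^{11}$. For $n\ge N$ we have $A(n)=A_\infty+O(1/M)$, and $U_n=\one+O(M^{-1/2})$ by~\eqref{eq:u}. So all the conditions of validity hold, except perhaps the one on $n<N$. The tuple is thus valid exactly when there is no small root.\qed

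\subsection{Higher orders}\label{sec:higher}
For $d>3$, multiply the operator $(1+\zeta n)\chi_n(S)$ on the left by $(S-\frac12)^{d-3}$. This gives an admissible recurrence of order~$d$ and degree~1 for the sequence of case~(a). If $(x_n)$ is any solution of it, then $(1+\zeta n)\chi_n(S)x_n$ is annihilated by $(S-\frac12)^{d-3}$. Hence
\[\sum_{n\ge j}|\chi_n(S)x_n|=O\bigl(\|(x_j,\dots,x_{j+d-1})\|\bigr).\]
By variation of constants, Lemma~\ref{lem:bounded} holds for the new recurrence too. The positive instances thus keep a margin of at least~$M^{-4}$, and $\Pos_d$ is coNP-hard for every $d\ge3$.

\section{Algorithms and proofs}\label{sec:algo}
It remains to prove the upper bounds in Theorem~\ref{thm:class}. By Lemma~\ref{lem:cone}, only indices of polynomial bit size matter, and we need to reach them without unrolling the recurrence. In this section, $O(\cdot)$ has its usual meaning, $[a,b]$ is an interval with integer endpoints, $L=b-a$, and $\mathbb K=\mathbb Q(i)$.

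\subsection{Approximate orbits}
Fix $\eta\in(0,1/3]$. A rational function $c$ is \emph{flat} on $[a,b]$ if it has no pole in the disc $|x-a|\le4L$ and satisfies $|c(x)-c(a)|\le\eta|c(a)|$ there.

\begin{lemma}\label{lem:flat}
Given a list of functions in $\mathbb K(x)$, an interval can be cut in polynomial time into pieces such that all these functions are flat on each piece of length greater than~$1$.
\end{lemma}
\begin{proof}
Let $z\ge1$ bound the number of zeros and poles of the nonzero functions, with multiplicity, and let $R=\lceil16z/\eta\rceil$. Mark the right endpoint and, for each zero or pole, an integer within~1 of its real part. Go from left to right. At a point~$a'$ at distance~$D$ from the nearest mark, cut a piece of length $L'=\max(1,\lfloor(D-1)/R\rfloor)$. If $L'>1$, all zeros and poles are at distance at least $RL'$ from~$a'$. Then $|\log(c(x)/c(a'))|\le8z/R\le\eta/2$ on the disc, which gives flatness. For each mark and each~$j$, only $O(R)$ pieces have this mark as the nearest one and $2^j\le D<2^{j+1}$.
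\end{proof}

An \emph{$\varepsilon$-orbit} of a matrix $A(x)$ on $[a,b]$ is a sequence $X_a,\dots,X_b\in\mathbb C^d$ such that $\|X_{n+1}-A(n)X_n\|\le\varepsilon\|X_n\|$ for $a\le n<b$.

\begin{proposition}\label{prop:orbit}
Fix $d$. Given $A\in\mathbb K(x)^{d\times d}$ without poles in $\{a,\dots,b-1\}$, a vector $X\in\mathbb K^d$ and a rational $\varepsilon\in(0,1)$, one can compute in polynomial time the last vector of an $\varepsilon$-orbit on $[a,b]$ that starts at~$X$. It is returned as $2^kY$ with $k\in\mathbb Z$ and $Y\in\mathbb K^d$.
\end{proposition}
\begin{proof}
We use induction on~$d$ and four reductions.

\emph{Cutting.} In an orbit, $\|X_b\|\le(\|A(b-1)\|+1)\|X_{b-1}\|$. So changing $X_b$ by $2^{-\poly}\|X_b\|$ turns an $\varepsilon/2$-orbit into an $\varepsilon$-orbit. In particular, we can round results and chain polynomially many pieces without growth of the sizes. Pieces of length~1 are computed directly.

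\emph{Perturbation.} If $\|A(n)-\tilde A(n)\|\le\varepsilon/2$ for $a\le n<b$, then an $\varepsilon/2$-orbit of~$\tilde A$ is an $\varepsilon$-orbit of~$A$.

\emph{Change of variables.} Let $A(x)=r(x)G(x+1)\tilde A(x)G(x)^{-1}$ with a rational scalar~$r$ and a rational matrix~$G$. After cutting, $r$, $G^{\pm1}$ and $\tilde A$ have no pole in $[a,b]$, so they are bounded by $2^{\poly}$ at its integers. If $(h_n)$ and $(Y_n)$ are $\varepsilon'$-orbits of $r$ and~$\tilde A$, then $(h_nG(n)Y_n)$ is a $2^{\poly}\varepsilon'$-orbit of~$A$.

\emph{Blocks.} The blocks of a block diagonal matrix can be treated separately.

\smallskip
\emph{Dimension $1$.} We may assume that $A$ is nonzero and flat. Then $\log(A(x)/A(a))$ is bounded by~1 on the disc, so its Taylor polynomial of degree~$s$ at~$a$ has error at most $4^{-s}$ on $[a,b]$. Sum this polynomial exactly over $a\le n<b$, add $L\log A(a)$ and exponentiate numerically. This gives $\prod_nA(n)$ with the required relative precision.

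\smallskip
\emph{Normal form for $d\ge2$.} Let $V(x)$ be the matrix whose rows are the first rows of $A(x+k-1)\dotsm A(x)$, for $0\le k<d$. Let $\Omega$ be the companion matrix of $X^d-1$. When $A$ is replaced by $A+\tau\Omega$, the determinant of~$V$ becomes a monic polynomial in~$\tau$ of degree $d(d-1)/2$. One of $d^2$ small values of~$\tau$ thus makes $V$ invertible. Then $V(x+1)A(x)V(x)^{-1}$ is a companion matrix, and we are reduced to a scalar recurrence $y_{n+d}=c(n)y_{n+d-1}+\dotsb$. By another perturbation, $c\ne0$. Setting $y_n=h_nw_n$ with $h_{n+1}=h_nc(n-d+1)/d$ makes the coefficient of $w_{n+d-1}$ equal to~$d$. Equivalently,
\[\Delta^dw_n=\sum_{k=2}^dc_k(n)\Delta^{d-k}w_n,\qquad c_k\in\mathbb K(x).\]
After cutting, the $c_k$ are flat, for a constant~$\eta$ chosen below. Let $\sigma$ be a power of~2 with $\sigma/2\le\max_k|c_k(a)|^{1/k}\le\sigma$, or $\sigma=1/L$ if all $c_k$ are zero. In the coordinates $(\sigma^{-k}\Delta^kw_n)_{0\le k<d}$, the matrix is $I+\sigma B(x)$, where $B(x)$ is the companion matrix of $X^d-\sum_kc_k(x)\sigma^{-k}X^{d-k}$. On the disc, $\|B(x)\|\le2d$ and $\|B(x)-B(a)\|\le d\eta$. Put
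\[s=C_1+\lceil\log_2((1+\sigma)/\varepsilon)\rceil.\]
Here and below, $C_1$ and $C_2$ are large integers depending only on~$d$.

\smallskip
\emph{Short intervals.} If $L\le C_2s$, cut into pieces of length~1. If $\sigma L\le C_2s$, replace $B$ by its Taylor polynomial of degree~$s$ at~$a$. This is an allowed perturbation, after which $\|B\|\le3d$ on $[a,b]$. Cut into $O(s)$ pieces, each of length~1 or at most $1/(12d\sigma)$. On a piece of the latter kind, starting at~$a'$, the product of the matrices from $a'$ to $n-1$ is $\sum_jP_j(n)$, where
\[P_0=I,\qquad P_{j+1}(n)=\sigma\sum_{a'\le k<n}B(k)P_j(k).\]
The $P_j$ are polynomials in~$n$, computable in time polynomial in $j$ and the input size, and $\|P_j(n)\|\le4^{-j}$. The product is within $1/3$ of~$I$, so truncating the sum gives the last vector with the required relative precision.

\smallskip
\emph{Long intervals.} Now $\min(1,\sigma)L>C_2s$. The matrix $B(a)$ belongs to a fixed compact set of matrices that have trace~0 and are not nilpotent. Each of them has two distinct eigenvalues, so it is similar to a matrix $B_0$ made of two diagonal blocks with disjoint spectra. For such a~$B_0$, the map $\mathcal L(Z)=B_0Z-ZB_0$ is invertible on block off-diagonal matrices.

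By compactness, there is a finite list of triples $(P,B_0,\Lambda)$, with $P,B_0$ over~$\mathbb K$ and an integer $\Lambda\ge\max(1,\|\mathcal L^{-1}\|)$, one of which satisfies $\|P^{-1}B(a)P-B_0\|<1/(200\Lambda)$. The list depends only on~$d$. We choose $\eta$ so small that $E(x)=P^{-1}B(x)P-B_0$ then has norm at most $1/(100\Lambda)$ on the disc.

Write $x=a+2Lt$, so that the disc is $|t|\le2$ and the interval is $0\le t\le1/2$. For $F=\sum_kF_kt^k$, use the submultiplicative norm $|F|=\sum_k\|F_k\|$. Cauchy's estimates give $|E|\le1/(50\Lambda)$. We truncate $E$ modulo~$t^s$, which changes it by $O(2^{-s})$ on the interval. If $\deg F<s$, the difference in~$x$ satisfies
\[|\Delta F|\le\bigl((1+1/(2L))^s-1\bigr)|F|\le(s/L)|F|.\]
Denote by $F^{\rm d}$ and $F^{\rm o}$ the block diagonal and off-diagonal parts of~$F$. For an off-diagonal polynomial~$Z$ of degree less than~$s$, define
\begin{align*}
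D&=B_0+(E+EZ)^{\rm d},\\
\mathcal F(Z)&=\mathcal L^{-1}\bigl(Z(E+EZ)^{\rm d}-(E+EZ)^{\rm o}+(\Delta Z)(\sigma^{-1}I+D)\bigr).
\end{align*}
Expanding the products shows that
\begin{equation}\label{eq:split}
\bigl(I+\sigma(B_0+E)\bigr)(I+Z)-(I+Z+\Delta Z)(I+\sigma D)=\sigma\mathcal L\bigl(Z-\mathcal F(Z)\bigr).
\end{equation}
On the ball $|Z|\le1/2$, both $|\mathcal F(Z)|$ and the Lipschitz constant of~$\mathcal F$ are at most
\[3\Lambda|E|+\Lambda(s/L)(\sigma^{-1}+\|B_0\|+2),\]
which is at most $1/4$ for $C_2$ large. Iterate $Z\mapsto\mathcal F(Z)\bmod t^s$, rounding to $O(s)$ bits. After $O(s)$ steps, we have $Z$ over~$\mathbb K$ in this ball with $|Z-(\mathcal F(Z)\bmod t^s)|\le2^{-s}$. The discarded terms contribute at most $2^{-s}$ for $0\le t\le1/2$. So~\eqref{eq:split} is $O(\sigma2^{-s})$ on the interval, where also $\|(I+Z)^{-1}\|\le2$.

With $G=P(I+Z)$ and $C_1$ large, $I+\sigma B(n)$ is therefore within $\varepsilon/2$ of
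\[G(n+1)(I+\sigma D(n))G(n)^{-1}.\]
As $D$ is block diagonal, the induction hypothesis applies. Altogether, a call in dimension~$d$ makes polynomially many calls of polynomial size in smaller dimensions. For fixed~$d$, the total time is polynomial.
\end{proof}

\subsection{Witnesses against positivity}
We return to an admissible recurrence, and let $\kappa\le2^{\poly}$ bound $\|A(n)^{\pm1}\|$ on the range of indices considered. Call $[a,b]$ \emph{$\Gamma$-stable} if
\[\|\Phi(n,j)\|\,\|\Phi(j,a)\|\le\Gamma\|\Phi(n,a)\|\qquad\text{for }a\le j\le n\le b.\]

\begin{lemma}\label{lem:stable}
A polynomial-time algorithm, given the recurrence, integers $a,b,\Gamma$ and a rational $\varepsilon_0\in(0,1)$, returns a matrix in floating-point form that is within $\varepsilon_0\|\Phi(b,a)\|$ of $\Phi(b,a)$ whenever $[a,b]$ is $\Gamma$-stable.
\end{lemma}
\begin{proof}
Consider an $\varepsilon$-orbit with $\|X_a\|=1$ and $2L\kappa\Gamma\varepsilon\le1$. We have
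\[X_n-\Phi(n,a)X_a=\sum_{a\le j<n}\Phi(n,j+1)\bigl(X_{j+1}-A(j)X_j\bigr).\]
If $\|X_j\|\le2\|\Phi(j,a)\|$ for all $j<n$, then $\|X_j\|\le2\kappa\|\Phi(j+1,a)\|$, and the sum has norm at most $2L\kappa\Gamma\varepsilon\|\Phi(n,a)\|$. By induction this holds up to $n=b$. Apply Proposition~\ref{prop:orbit} to the $d$ basis vectors with $\varepsilon=\varepsilon_0/(2dL\kappa\Gamma)$, and take real parts.
\end{proof}

We now show that $\Pos_d$ is in coNP. Let $N=K_0+J$ as in Lemma~\ref{lem:cone}. Call $n\le N$ \emph{safe} if $\rho(j',n')\ge\delta/2$ for all $j'\le n'<n$. In that case, for $a\le j'\le n'<n$,
\[\|\Phi(n',j')\|\,\|\Phi(j',a)\|\le\frac4{\delta^2}\frac{\|U_{n'}\|}{\|U_a\|}\le\frac4{\delta^2}\|\Phi(n',a)\|.\]
One more step costs a factor~$\kappa^2$, so all subintervals of $[0,n]$ are $4\kappa^2/\delta^2$-stable. In the same way, $\|U_j\|\ge\delta\|\Phi(j,0)\|\|U_0\|/(2\kappa^2)$ for $j\le n$. Lemma~\ref{lem:stable} thus yields $U_j$ and $\Phi(n,j)$ with small relative errors. So we can compute in polynomial time, for any $j\le n\le N$, a number $\tilde\rho(j,n)$ such that $|\tilde\rho(j,n)-\rho(j,n)|<\delta/4$ whenever $n$ is safe.

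A \emph{witness} is a pair $j\le n\le N$ with $\tilde\rho(j,n)<3\delta/4$. If the margin is at least~$\delta$, every $n$ is safe and there is no witness. If some term is negative, Lemma~\ref{lem:cone} shows that $\rho(j,n)<\delta/2$ for some $j\le n\le N$. The least such $n$ is safe, and this pair is a witness. With Section~\ref{sec:higher}, this proves Theorem~\ref{thm:class} for $d\ge3$.

\subsection{Orders 1 and 2}
At order~1, it suffices to test that $u_0>0$ and, by root isolation, that $p_0p_1>0$ on~$\mathbb N$.

At order~2 there is no room for an oscillation around a positive mean, and we only need to look at polynomially many indices. Write $u_{n+2}=\alpha(n)u_{n+1}+\beta(n)u_n$ and let $\lambda'$ be the second eigenvalue. Then $\alpha(x)\to\lambda+\lambda'>0$, and
\[c(x)=1+\frac{4\beta(x)}{\alpha(x)\alpha(x-1)}\longrightarrow\Bigl(\frac{\lambda-\lambda'}{\lambda+\lambda'}\Bigr)^2>0.\]
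If $\alpha$ has no zero or pole in $[a-1,b]$, put $u_n=h_nw_n$ with $h_a=1$ and $h_{n+1}=h_n\alpha(n-1)/2$. The recurrence becomes
\begin{equation}\label{eq:two}
Y_{n+1}=\begin{pmatrix}1&1\\c(n)&1\end{pmatrix}Y_n,\qquad Y_n=\begin{pmatrix}w_n\\\Delta w_n\end{pmatrix}.
\end{equation}
The algorithm is as follows.
\begin{enumerate}
\item Answer \emph{no} unless $U_0>0$. Take $K\ge K_0$ with $K-1$ beyond the real zeros and poles of $\alpha,\beta,c$. Cut $[0,K]$ by Lemma~\ref{lem:flat} for these functions, with $\eta=1/3$, and append the piece $[K,K+J]$. On every piece $[a,b]$ with $L>1$, the three functions have constant nonzero signs on $[a-1,b]$.
\item Answer \emph{no} if on such a piece $\alpha<0$ and $\beta<0$, or if $c<0$, $L\ge4$ and $|c(a)|L^2\ge24$.
\item Subdivide each such piece with $c<0$ into $O(1)$ pieces, each of length~1 or satisfying $L^2\max|c|\le1/8$. This is possible by flatness and Step~2.
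\item For each piece $[a,b]$ in turn, compute $\rho(a,b)$ with error less than $\delta/4$, and answer \emph{no} if the result is below $3\delta/4$. If all pieces pass, answer \emph{yes}.
\end{enumerate}

We first check that Step~2 never rejects a sequence with all $u_n>0$. This is clear when $\alpha,\beta<0$. Otherwise, $c<0$ implies $\beta<0$, hence $\alpha>0$ and $w_n>0$. Let $\sigma=\min_{[a,b]}\sqrt{|c|}$. The complex number $(w_n+i\Delta w_n/\sigma)(1-i\sigma)$ has real part $w_{n+1}$ and imaginary part at least $\Delta w_{n+1}/\sigma$. So the argument of $w_n+i\Delta w_n/\sigma$, which stays in $(-\pi/2,\pi/2)$, decreases by at least $\arctan\sigma$ at each step. Thus $L\arctan\sigma<\pi$. For $L\ge4$ this gives $\sigma<4/L$, and $|c(a)|L^2<24$ by flatness.

\begin{lemma}\label{lem:pieces}
Every piece $[a,b]$ of Step~4 is $2^{\poly}$-stable. If $U_a>0$ and $U_b>0$, then $U_n>0$ for $a\le n\le b$.
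\end{lemma}
\begin{proof}
Both claims are trivial for $L=1$, so let $L>1$. We have $U_n=h_nG(n)Y_n$ with $\|G(n)^{\pm1}\|\le2^{\poly}$. The scalars $h_n$ cancel in the definition of stability, so it suffices to consider the products $\Psi(n,j)$ of the matrices in~\eqref{eq:two}. If $c>0$, these products are non-negative. The vector $Y=\Psi(j,a)\one$ has norm $\|\Psi(j,a)\|$, and its two coordinates agree within a factor~$2^{\poly}$, by the form of the last matrix applied. Stability follows from
\[\|\Psi(n,a)\|=\|\Psi(n,j)Y\|\ge\|\Psi(n,j)\|\min Y.\]
If $c<0$, then in the coordinates $(w_n,L\Delta w_n)$ each matrix is within $1/L$ of~$I$. The products and their inverses have norm at most~4 in these coordinates, which gives stability again.

We turn to signs. If $\beta>0$, the recurrence propagates positivity forwards when $\alpha>0$ and backwards when $\alpha<0$. If $\beta<0$, then $\alpha>0$, $h_n>0$ and $c<1$. Suppose that $w_{k-1}>0\ge w_k$ for some $a<k<b$, and let $\tau=w_{k-1}-w_k\ge w_{k-1}$. If $c>0$, then $\Delta w_k=-\tau+c(k-1)w_{k-1}<0$. So $Y_k\le0$, and this persists up to~$b$. If $c<0$, induction on~$n$ gives
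\[|w_n|\le2L\tau,\qquad|\Delta w_n+\tau|\le2L^2\tau\max|c|\le\tau/4\qquad(k-1\le n\le b),\]
so $w_n$ keeps decreasing. In both cases $w_b\le0$, a contradiction.
\end{proof}

By Lemmas~\ref{lem:stable} and~\ref{lem:pieces}, the matrix $\Phi(b,a)$ of each piece can be approximated in polynomial time. As long as the tests of Step~4 succeed, $\|U_b\|\ge\frac\delta2\|\Phi(b,a)\|\|U_a\|$. The relative error on~$U_b$ is then $O(1/\delta)$ times the sum of those on $U_a$ and $\Phi(b,a)$. There are polynomially many pieces, so polynomially many bits suffice.

If the margin is at least~$\delta$, all tests succeed. Conversely, if they all succeed, then $U_n>0$ at the endpoints of all pieces, hence on $[0,K+J]$ by Lemma~\ref{lem:pieces}. Moreover $\rho(K,K+J)\ge\delta/2$, so Lemma~\ref{lem:cone} covers the larger indices. This completes the proof of Theorem~\ref{thm:class}.\qed

\section{Conclusion and open questions}
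A simple dominant eigenvalue and generic initial conditions control the tail of a P-finite sequence, and this is enough for decidability. They leave the initial segment free to encode an NP-complete problem, even at order~3, with a fixed spectrum and initial conditions far from the exceptional hyperplane. Better cones may still reduce~$N$ a great deal in practice. Unless $\mathrm{NP}=\mathrm{coNP}$, they cannot give certificates that are always checkable in time polynomial in the size of the recurrence and its initial conditions.

Our upper bounds have two restrictions. They need the margin, and we do not know whether generic positivity at order~2 is decidable in polynomial time without it. They also need the order to be fixed, as the exponent in Proposition~\ref{prop:orbit} grows quickly with~$d$. We do not know whether the problem stays in coNP when the order is part of the input.

Finally, Theorem~\ref{thm:hard} achieves degree~1 and a fixed characteristic polynomial separately. We leave open whether both can be imposed at once.

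\end{document}
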